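# A Short Proof of Model Selection Consistency for Mixtures of *g* Priors

Claude

*Autonomous unpublished manuscript*

Liang, Paulo, Molina, Clyde, and Berger (2008) determined when several default versions of Zellner's *g* prior identify the true normal linear model. In this article we give a short, self-contained proof of their theorem under their assumptions: a fixed number of predictors, fixed positive prior model probabilities, null-based Bayes factors, and asymptotic separation of the true model from the models that do not contain it. One pointwise inequality treats the Zellner–Siow, hyper-*g*, hyper-*g*/*n*, and local empirical Bayes procedures together, and global empirical Bayes follows in one line. No integral is approximated and no maximizer is located.

KEY WORDS: Bayes factor; Empirical Bayes; Hyper-*g* priors; Model selection; Occam factor; Zellner–Siow priors.

## 1. INTRODUCTION

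A basic requirement of a variable selection procedure is that it find the true model when data are plentiful. We study this requirement for a response $\mathbf Y\sim \mathrm N(\boldsymbol\mu,\mathbf I_n/\phi)$ and a fixed number $p\ge1$ of candidate predictors. The predictors are centered and linearly independent, and $n>p+1$. Each subset $\gamma$ of the predictors, of size $p_\gamma$, defines a model

$$\mathcal M_\gamma:\quad \boldsymbol\mu=\mathbf 1_n\alpha+\mathbf X_\gamma\boldsymbol\beta_\gamma .$$

The empty subset gives the null model $\mathcal M_N$. The prior model probabilities $w_\gamma$ are positive and do not depend on $n$.

For Zellner's (1986) $g$ prior with $g$ specified in advance, consistency was studied by Fernández, Ley, and Steel (2001). The central result for unknown $g$ is Theorem 3 of Liang et al. (2008), which covers both empirical Bayes (EB) estimates of $g$ (George and Foster 2000) and priors on $g$, including that of Zellner and Siow (1980). Their proof expands the local EB Bayes factor and sorts the competing models into three groups. It then argues that the global EB estimate is of order $n$, and reaches the mixtures through a Laplace approximation.

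Bayarri, Berger, Forte, and García-Donato (2012) appeal to that proof for their robust priors. Other treatments evaluate the Bayes factor for particular priors, by Laplace approximation (Maruyama and Strawderman 2010), in closed form (Maruyama and George 2011), or through matching upper and lower bounds (Mukhopadhyay 2015). Closest in spirit to our argument are Shang and Clayton (2011), who avoid the Laplace approximation by proving consistency uniformly over a range of the hyperparameter and then integrating. They use independent priors on the coefficients, so their results concern different procedures.

In this article we show that the Bayes factors need not be evaluated at all. Each is a likelihood ratio times an Occam factor, in the terminology of MacKay (1992). The Occam factor is at most 1, and for a nonnull true model it is at worst polynomially small. This disposes of models that omit a true predictor. A model with superfluous predictors is compared with the true model at each value of $g$, and the comparison survives both integration and maximization.

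Several ingredients are borrowed. The least squares limits are those of Fernández et al. (2001), which we prove again, and the two bounds used under the null model are essentially those of Liang et al. (2008). Bounding a marginal likelihood from below by the prior mass of a favorable set goes back to Schwartz (1965). Lower bounds on a maximized marginal likelihood are likewise a familiar EB device (Petrone, Rousseau, and Scricciolo 2014). Our contribution is the comparison (10), together with the reduction of all five procedures to a single argument.

Section 2 defines the procedures, Section 3 states and proves the theorem, and Section 4 discusses the scope of the proof.

## 2. ZELLNER'S *g* PRIORS AND THEIR MIXTURES

### 2.1 Null-Based Bayes Factors

Take $p(\alpha,\phi)\propto1/\phi$ and $\boldsymbol\beta_\gamma\mid\phi\sim\mathrm N(\mathbf 0,\,g\phi^{-1}(\mathbf X_\gamma^T\mathbf X_\gamma)^{-1})$. Let $\mathrm{RSS}_\gamma$ be the residual sum of squares of $\mathcal M_\gamma$, which is positive almost surely. Put $R_\gamma^2=1-\mathrm{RSS}_\gamma/\mathrm{RSS}_N$ and $m=(n-1)/2$. For given $g\geq 0$, the Bayes factor of $\mathcal M_\gamma$ to $\mathcal M_N$ has the standard form

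$$B_\gamma(g)=(1+g)^{m-p_\gamma/2}\,[1+g(1-R_\gamma^2)]^{-m}.\tag{1}$$

### 2.2 Choices of *g*

The five procedures are as follows, where $a>2$ is fixed.

- *Zellner–Siow.* The prior on $g$ is $\pi(g)=(n/2)^{1/2}\,\Gamma(1/2)^{-1}g^{-3/2}e^{-n/(2g)}$.
- *Hyper-g.* The prior is $\pi(g)=\frac{a-2}{2}(1+g)^{-a/2}$.
- *Hyper-g/n.* The prior is $\pi(g)=\frac{a-2}{2n}(1+g/n)^{-a/2}$.
- *Local EB.* Each $B_\gamma(g)$ is maximized separately over $g\ge0$.
- *Global EB.* All models use one value $\hat g\ge0$ that maximizes $\sum_\gamma w_\gamma B_\gamma(g)$. A maximizer exists because this sum is continuous, equals 1 at $g=0$, and tends to $w_N<1$ as $g\to\infty$.

For bounded $f\ge0$, write $T[f]=\int_0^\infty f(g)\pi(g)\,dg$ in the three mixture cases and $T[f]=\sup_{g\ge0}f(g)$ for local EB. These four procedures all have

$$p(\mathcal M_\gamma\mid\mathbf Y)\propto w_\gamma T[B_\gamma],\qquad \mathrm{BF}[\mathcal M_{\gamma'}:\mathcal M_\gamma]=\frac{T[B_{\gamma'}]}{T[B_\gamma]}.\tag{2}$$

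Under global EB,

$$p(\mathcal M_\gamma\mid\mathbf Y)=\frac{w_\gamma B_\gamma(\hat g)}{\max_{g\ge0}\sum_{\gamma'}w_{\gamma'}B_{\gamma'}(g)}.\tag{3}$$

Each $T$ is monotone, subadditive, and positively homogeneous, with $T[1]=1$. In addition, there are constants $c>0$ and $k\ge0$ such that the indicator of $[n,2n]$ satisfies

$$T[1_{[n,2n]}]\ge cn^{-k}.\tag{4}$$

Indeed, the left side is 1 for local EB. It is a positive constant for the Zellner–Siow and hyper-$g/n$ priors, under which $g/n$ has a positive density that does not depend on $n$. For the hyper-$g$ prior it is at least $n\pi(2n)=\frac{a-2}{2}\,n(1+2n)^{-a/2}$.

## 3. CONSISTENCY

### 3.1 Model Selection Consistency

From now on $\mathcal M_\gamma$ is the true model, with fixed parameters, and random limits are in probability as $n\to\infty$. A procedure is *consistent* if $p(\mathcal M_\gamma\mid\mathbf Y)\to1$. Let $H_{\gamma'}$ be the orthogonal projection onto the span of $\mathbf 1_n$ and $\mathbf X_{\gamma'}$. We assume that

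$$\frac{\|(I-H_{\gamma'})\boldsymbol\mu\|^2}{n}\to b_{\gamma'}\in(0,\infty)\qquad\text{whenever }\gamma'\not\supseteq\gamma .\tag{5}$$

Because the predictors are centered, this is condition (22) of Liang et al. (2008). It is vacuous when the null model is true.

**Theorem 1** (Liang et al. 2008). *In the setting of Sections 1 and 2, suppose that (5) holds.*

1. *If $\mathcal M_\gamma\ne\mathcal M_N$, all five procedures are consistent.*
2. *If $\mathcal M_\gamma=\mathcal M_N$, the Zellner–Siow and hyper-$g/n$ procedures are consistent. The hyper-$g$, local EB, and global EB procedures are not: for each of them, $p(\mathcal M_N\mid\mathbf Y)$ is at most a constant less than 1 that depends on neither $n$ nor the data.*

### 3.2 Proof of Theorem 1

For every model $\mathcal M_{\gamma'}$, put $\theta_{\gamma'}=R^2_{\gamma'}/(1-R^2_{\gamma'})$. Then (1) factors as $B_{\gamma'}(g)=L_{\gamma'}f_{\gamma'}(g)$, where

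$$L_{\gamma'}=\left(\frac{\mathrm{RSS}_N}{\mathrm{RSS}_{\gamma'}}\right)^{m},\qquad f_{\gamma'}(g)=(1+g)^{-p_{\gamma'}/2}\left(1+\frac{\theta_{\gamma'}}{1+g}\right)^{-m}\le1.\tag{6}$$

Here $L_{\gamma'}$ is the likelihood ratio and $T[f_{\gamma'}]$ is the Occam factor.

We need two facts about least squares. Let $\boldsymbol\epsilon=\mathbf Y-\boldsymbol\mu$ and $\mathbf d=(I-H_{\gamma'})\boldsymbol\mu$, so that

$$\mathrm{RSS}_{\gamma'}=\|\boldsymbol\epsilon\|^2+\|\mathbf d\|^2+2\mathbf d^T\boldsymbol\epsilon-\|H_{\gamma'}\boldsymbol\epsilon\|^2 .$$

The term $\mathbf d^T\boldsymbol\epsilon$ has mean 0 and variance $\|\mathbf d\|^2/\phi=O(n)$, while $\|H_{\gamma'}\boldsymbol\epsilon\|^2$ has mean $(p_{\gamma'}+1)/\phi$. The law of large numbers therefore gives

$$\mathrm{RSS}_{\gamma'}/n\to1/\phi+b_{\gamma'},\tag{7}$$

where $b_{\gamma'}=0$ if $\gamma'\supseteq\gamma$. In that case $\mathbf d=\mathbf 0$ and $\mathrm{RSS}_\gamma\le\|\boldsymbol\epsilon\|^2=\mathrm{RSS}_{\gamma'}+\|H_{\gamma'}\boldsymbol\epsilon\|^2$, so

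$$\frac{L_{\gamma'}}{L_\gamma}\le\exp\left(\frac{m\|H_{\gamma'}\boldsymbol\epsilon\|^2}{\mathrm{RSS}_{\gamma'}}\right)=O_P(1)\qquad\text{for }\gamma'\supseteq\gamma.\tag{8}$$

#### Case 1: $\mathcal M_\gamma\neq\mathcal M_N$

Consider first the four procedures in (2). As there are finitely many models, it suffices to show that $\mathrm{BF}[\mathcal M_{\gamma'}:\mathcal M_\gamma]\to0$ for each $\gamma'\ne\gamma$.

By (7), $\theta_\gamma=\mathrm{RSS}_N/\mathrm{RSS}_\gamma-1\to\phi b_N\in(0,\infty)$. On $[n,2n]$ we have $f_\gamma\ge(1+2n)^{-p/2}e^{-\theta_\gamma/2}$, so (4) yields

$$1/T[f_\gamma]=O_P(n^{k+p/2}).\tag{9}$$

a. *Suppose $\gamma'\not\supseteq\gamma$.* Since $T[f_{\gamma'}]\le1$,

$$\mathrm{BF}[\mathcal M_{\gamma'}:\mathcal M_\gamma]\le\left(\frac{\mathrm{RSS}_\gamma}{\mathrm{RSS}_{\gamma'}}\right)^m\frac1{T[f_\gamma]}.$$

By (7), the ratio in parentheses tends to $1/(1+\phi b_{\gamma'})<1$. Its $m$th power is exponentially small, so the bound tends to 0 by (9).

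b. *Suppose $\gamma'\supsetneq\gamma$.* Then $p_{\gamma'}\ge p_\gamma+1$ and $\theta_{\gamma'}\ge\theta_\gamma$. Hence, for every $g\ge0$,

$$f_{\gamma'}(g)\le(1+g)^{-1/2}f_\gamma(g)\le n^{-1/4}f_\gamma(g)+\eta_n,\qquad\eta_n=\left(1+\frac{\theta_\gamma}{\sqrt n}\right)^{-m}.\tag{10}$$

In the second inequality, the first term suffices when $1+g\ge\sqrt n$, and $\eta_n$ suffices otherwise. Applying $T$ gives

$$\mathrm{BF}[\mathcal M_{\gamma'}:\mathcal M_\gamma]\le\frac{L_{\gamma'}}{L_\gamma}\left(n^{-1/4}+\frac{\eta_n}{T[f_\gamma]}\right).$$

Because $n^{-1/2}\log\eta_n\to-\phi b_N/2<0$, the term $\eta_n$ vanishes faster than every power of $n$. The bound tends to 0 by (8) and (9).

For global EB, retaining only the true model in the denominator of (3) gives, for $\gamma'\neq\gamma$,

$$p(\mathcal M_{\gamma'}\mid\mathbf Y)\le\frac{w_{\gamma'}\sup_gB_{\gamma'}(g)}{w_\gamma\sup_gB_\gamma(g)}.$$

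The right side is the local EB posterior odds, which we have just shown to tend to 0.

#### Case 2: $\mathcal M_\gamma=\mathcal M_N$

Let $\mathcal M_{\gamma'}$ be any nonnull model. From (1) and (6), $(1+g)^{-p_{\gamma'}/2}\le B_{\gamma'}(g)\le L_{\gamma'}(1+g)^{-1/2}$, and so

$$T[(1+g)^{-p_{\gamma'}/2}]\le\mathrm{BF}[\mathcal M_{\gamma'}:\mathcal M_N]\le L_{\gamma'}\,T[(1+g)^{-1/2}].\tag{11}$$

Under the Zellner–Siow and hyper-$g/n$ priors, $g$ is distributed as $nU$ for a fixed random variable $U>0$. Thus $T[(1+g)^{-1/2}]=\mathbb E[(1+nU)^{-1/2}]\to0$ by dominated convergence. Since $L_{\gamma'}=O_P(1)$ by (8), both procedures are consistent.

The lower bound in (11) is a positive constant $\kappa$ for the other two procedures in (2). It equals $(a-2)/(a-2+p_{\gamma'})$ for the hyper-$g$ prior and 1 for local EB. Hence $p(\mathcal M_N\mid\mathbf Y)\le w_N/(w_N+\kappa w_{\gamma'})<1$.

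Finally, the denominator in (3) is at least its value at $g=0$, which is 1. Global EB therefore has $p(\mathcal M_N\mid\mathbf Y)\le w_N<1$. ∎

## 4. DISCUSSION

The proof uses very little about the prior on $g$. Under the assumptions of Theorem 1, any sequence of proper priors that is common to all models and satisfies (4) is consistent when the true model is nonnull. Under the null model, such a common prior is consistent if and only if $T[(1+g)^{-1/2}]\to0$, whether or not (4) holds. This follows from (11), using a model with one predictor for necessity.

Some condition like (4) is needed. If $g$ is uniform on $[e^{n^2},2e^{n^2}]$, the condition for the null model holds. Yet a nonnull true model has $\mathrm{BF}[\mathcal M_\gamma:\mathcal M_N]\le L_\gamma e^{-n^2/2}\to0$, because $\log L_\gamma=O_P(n)$. This is Bartlett's paradox; see also Shang and Clayton (2011, cor. 2.6). A restriction excluding such priors should be read into Result 5 of Bayarri et al. (2012).

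The argument also does not ask how much of the signal a wrong model explains. Liang et al. (2008) treat separately the models that share no predictor with the true one, taking their $R^2$ to be of order $1/n$, which can fail when predictors are correlated. Step (a) covers these models along with all others that omit a true predictor.

Moreno, Serrano-Pérez, and Torres-Ruiz (2025) state that the hyper-$g/n$ prior is inconsistent under the null model, contrary to Theorem 1. Their argument takes $R^2_{\gamma'}$ to be of order $n^{-2}$ under the null. In fact $nR^2_{\gamma'}$ has a $\chi^2_{p_{\gamma'}}$ limit, and (11) confirms the original conclusion.

We have kept $p$ fixed throughout, as in the original theorem. When $p$ grows with $n$, the bounds must be summed over a growing model space, which we do not address here.
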